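# THE SAMPLE COMPLEXITY OF DEEP NEURAL NETWORKS GIVEN BY CONVECTION DIFFUSION EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual networks with injected noise are modeled by convection diffusion equations, and the diffusion term is believed to prevent overfitting. We determine by how much, when the base classifier, the Lipschitz velocity and the anisotropic Lipschitz diffusion matrix are all trained without any parametric restriction. We first show that each such network is locally a randomized smoothing, up to an error that does not depend on the dimension. We then find the logarithm of the sample complexity on every bounded data domain, up to absolute constants. On a ball of radius $R$ in high dimension, at accuracy $\varepsilon$, it has order $R^3/\varepsilon$, whereas without diffusion it is unbounded in the dimension. The order becomes $R^4/\varepsilon^2$ if only the square root of the diffusion matrix is Lipschitz, and $R^2+\log(1/\varepsilon)$ for a frozen isotropic equation. A kernel method attains the bounds for trained networks in time linear in the dimension. For frozen isotropic equations we also prove that a linear velocity maximizes the Gaussian complexity on every training set.

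## 1 INTRODUCTION

A residual network with injected noise updates its features by

$$x_{l+1}=x_l+h\,v_l(x_l)+\sqrt{2h}\,a_l(x_l)^{1/2}Z_l,\qquad Z_l\sim\mathcal N(0,I_d). \tag{1}$$

Its continuous model is

$$dX_s=v(X_s,s)\,ds+\sqrt2\,a(X_s,s)^{1/2}dB_s,\qquad X_0=x. \tag{2}$$

Given a base classifier $f$, the ensemble prediction is $u(x)=\mathbb E f(X_T^x)$. With the layers read in reverse order, $u$ is the solution at time $T$ of

$$\partial_tu=v\cdot\nabla u+\sum_{i,j}a_{ij}\partial_{ij}u,\qquad u(\cdot,0)=f. \tag{3}$$

The paper *A framework of deep neural networks via the solution operator of partial differential equations* (Anonymous; see also Wang et al., 2024) derives (3), with Lipschitz $v$ and $a$, from a list of axioms. It argues that diffusion improves robustness and generalization. Its analysis fixes $v$, takes $a=\sigma^2I$, and leaves anisotropic diffusion open.

Its two bounds also need correction. For $v=0$ and a smoothed step function cut off far away, points of a given confidence lie at distance of order $\sigma\sqrt T$ from the decision boundary. So the certified radius cannot grow like $e^{\sigma^2T}$. Moreover, a ball of $C^1$ has Rademacher complexity at least of order $n^{-1/d}$, which for $d\ge3$ exceeds the stated $\sqrt{\log n/n}$. We use neither bound.

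Other work controls either a fixed noise mechanism or a small family of layers. Goldfeld et al. (2020) obtain the rate $n^{-1/2}$ for a fixed Gaussian smoothing. Marion (2023) treats parametrized neural ODEs. Fathollah Pour & Ashtiani (2022) bound the entropy of a noisy composition through the entropies of its layers, which for arbitrary Lipschitz layers are exponential in $d$. Schauder theory gives solutions of (3) almost three derivatives, but the resulting bounds are again at least exponential in $d$.

This leaves the main question about the framework unanswered: **how many samples are needed when the equation itself is trained?**

We answer it by showing that the early layers cannot use the input before the noise has blurred it. A run started at $x$ can be replaced by a run started at a reference point, with $x$ supplied as a shift of the noise during a short time $t$. The output then depends on $x$ only through $x+\sqrt t Z$, whatever the coefficients are. A dimension-free Hessian estimate shows that the replacement costs $O(t)$.

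Our contributions are the following.

- We reduce every uniformly elliptic network (3), locally, to randomized smoothing (Theorem 1). The underlying derivative bounds cover anisotropic diffusion (Theorem 2).
- We determine the logarithm of the sample complexity on every bounded domain (Theorem 3, the main result), and attain it by a convex method (Section 3).
- For frozen isotropic equations we identify the worst velocity exactly (Theorem 4).

## 2 MAIN RESULTS

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $Z\sim\mathcal N(0,I_d)$. The letters $c,C$ and the relation $\asymp$ refer to absolute positive constants.

### 2.1 GENERAL FORM OF THE NETWORKS

The coefficients are Borel, $a$ is symmetric, and $v(0,\cdot)$ and $a(0,\cdot)$ are bounded. No regularity in time is assumed. Base classifiers are Borel functions $f:\mathbb R^d\to[-1,1]$. We fix $T\ge1$ and consider these properties, for all $x,y,s$.

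**[Ellipticity]** $a(x,s)\succeq I$.

**[Lipschitz Convection]** $|v(x,s)-v(y,s)|\le|x-y|$.

**[Lipschitz Diffusion]** $\|a(x,s)-a(y,s)\|_F\le|x-y|$.

**[Lipschitz Noise]** $\|a(x,s)^{1/2}-a(y,s)^{1/2}\|_F\le|x-y|$.

The constants are set to one by a choice of units. Suppose that $a\succeq\sigma^2I$ and that $v$ and $a$ have Lipschitz constants $\gamma$ and $\alpha$. Measure time in units of

$$\tau=\min\{T,\ 1/\gamma,\ \sigma^2/\alpha^2\}$$

and length in units of $\sigma\sqrt\tau$. Then $T\ge1$ and the first three properties hold. If instead $a^{1/2}$ is $\beta$-Lipschitz, replace $\sigma^2/\alpha^2$ by $1/\beta^2$. Given ellipticity, the third property implies the fourth.

We study three classes of predictions $u$. All assume [Ellipticity] and [Lipschitz Convection].

- In $\mathcal G_2(v)$, the velocity $v$ is fixed, $a=I$, and $f$ varies.
- In $\mathcal G_3$, all of $f,v,a$ vary, subject to [Lipschitz Diffusion].
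- In $\mathcal G_4$, all of $f,v,a$ vary, subject to [Lipschitz Noise].

**Theorem 1.** *Let $k\in\{3,4\}$, $u\in\mathcal G_k$, $x_0\in\mathbb R^d$ and $0<t\le1/2$. There is a Borel function $g:\mathbb R^d\to[-1,1]$ such that*

$$\big|u(x)-\mathbb E\,g(x+\sqrt t\,Z)\big|\le 50\,|x-x_0|\;t^{1/(k-2)}\qquad\text{for all }x\in\mathbb R^d. \tag{4}$$

The proof is in Appendix A. The trained coefficients enter only through $g$. A single smoothing operator therefore serves for all networks.

### 2.2 SEVERAL MODELS

**Gaussian noise injection:** Here $a=I$. With trained layers of any architecture the model lies in $\mathcal G_3$. With a frozen backbone it lies in $\mathcal G_2(v)$.

**Randomized smoothing:** This is the case $v=0$, $a=I$, with an arbitrary network as $f$ (Cohen et al., 2019).

**Dropout with Gaussian noise:** The diffusion matrix has the form $a=I+\kappa^2\operatorname{diag}(v_i^2)$. Its square root is $\kappa$-Lipschitz in the Frobenius norm, so the model lies in $\mathcal G_4$ for $\kappa\le1$.

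**Remark 1.** Layers after time $1$ can be absorbed into $f$. Our upper bounds for $\mathcal G_3$ and $\mathcal G_4$ therefore need no noise and no Lipschitz bound in those layers.

### 2.3 ROBUSTNESS GUARANTEE

**Theorem 2.** *Every $u\in\mathcal G_4$ is $3/2$-Lipschitz. Every $u\in\mathcal G_3$ has a Lipschitz gradient, and*

$$\|\nabla^2u\|_F\le90\quad\text{almost everywhere, in every dimension.}$$

*In particular, suppose that $f$ takes values in a probability simplex and that $p_A\ge p_B$ are the two largest entries of $u(x)$. Then the predicted class is unchanged by perturbations of norm less than $\frac23(p_A-p_B)$.*

Appendix B contains the proof. In the original units the radius is $\frac23\sigma\sqrt\tau\,(p_A-p_B)$. The gradient bound is of a known type (Priola & Wang, 2006; Bakry et al., 2014). The Hessian bound is what Theorem 1 needs for anisotropic diffusion. Unlike the second derivative formula of Elworthy & Li (1994), it uses only one derivative of the coefficients.

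### 2.4 GENERALIZATION GAP

Let $\mathcal D\subset\mathbb R^d$ be bounded and nonempty. Let $N(\ell)$ be the least number of closed balls of radius $\ell$ that cover it.

**Definition 1.** For $S=(x_1,\dots,x_n)\in\mathcal D^n$ and independent uniform signs $\xi_i$, put

$$R_S(\mathcal G)=\frac1n\,\mathbb E\sup_{u\in\mathcal G}\sum_{i=1}^n\xi_iu(x_i).$$

The *sample complexity* $n_k(\varepsilon)$ is the largest $n$ such that $R_S(\mathcal G_k)\ge\varepsilon$ for some $S\in\mathcal D^n$. For $k=2$ we also maximize over the fixed velocity. A set is *$\varepsilon$-shattered* if there is a level $m$ such that every choice of signs satisfies $\xi_i(u(x_i)-m)\ge\varepsilon$ for some $u$ in the class and all $i$.

Shattering implies $R_S\ge\varepsilon$. By symmetrization, more than $n_k(\varepsilon)$ samples give an expected generalization gap of at most $2\varepsilon$ for every 1-Lipschitz loss. Define

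$$Q_k(\ell)=\ell^k/\varepsilon^{k-2}.$$

Lower bounds require one feature coordinate that the data do not occupy. We call $\mathcal D$ *padded* if $d\ge2$ and the first coordinate vanishes on $\mathcal D$. Any domain becomes padded after adding one zero channel.

**Theorem 3.** *Let $k\in\{2,3,4\}$ and $0<\varepsilon\le1/25$.*

*(a) For every $\ell>0$,*
$$n_k(\varepsilon)\le C\varepsilon^{-2}N(\ell)\,e^{CQ_k(\ell)}.$$

*(b) Let $\mathcal D$ be padded. Any $n$ points of $\mathcal D$ at mutual distances at least $\ell$ are $\varepsilon$-shattered by $\mathcal G_k$, provided that*
$$Q_k(\ell)\ge C\min\{\log 4n,\ d\}.$$
*For $k=2$ we take $v(x)=x$. For $k=3$, networks with $a=I$ suffice.*

*(c) On every padded domain,*

$$\log n_k(\varepsilon)\ \asymp\ \log\frac1\varepsilon+\inf_{\ell>0}\Big\{\log N(\ell)+\frac{\ell^k}{\varepsilon^{k-2}}\Big\}. \tag{5}$$

We prove this in Appendix C. Neither $d$ nor $T$ appears in (5), and the constants do not depend on $\mathcal D$. Once the velocity is trained, training a Lipschitz anisotropic diffusion matrix changes (5) only by a constant factor.

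**Corollary 1.** *Let $d\ge2$ and $\mathcal D=\{0\}\times\{z\in\mathbb R^{d-1}:|z|\le R\}$. Then*

$$\log n_k(\varepsilon)\asymp\log(1/\varepsilon)+d\log\big(1+Q_k(R)/d\big).$$

*If $Q_k(R)\ge d$, then more precisely*

$$\big(cQ_k(R)/d\big)^{(d-1)/k}\le n_k(\varepsilon)\le\varepsilon^{-2}\big(CQ_k(R)/d\big)^{(d-1)/k}.$$

Without diffusion, even 1-Lipschitz base classifiers shatter every $2\varepsilon$-separated set. Their sample complexity is thus at least $(R/2\varepsilon)^{d-1}$. Table 1 compares the four cases.

| Class | Order of $\log n$ for $R\ge1$ and large $d$ | $n$ for $R=\sqrt d$ and fixed $\varepsilon$ |
|---|---|---|
| No diffusion | unbounded in $d$ | at least $d^{d/2}e^{-O(d)}$ |
| $\mathcal G_4$ | $R^4/\varepsilon^2$ | $d^{d/4}e^{\pm O(d)}$ |
| $\mathcal G_3$ | $R^3/\varepsilon$ | $d^{d/6}e^{\pm O(d)}$ |
| $\mathcal G_2(v)$, worst $v$ | $R^2+\log(1/\varepsilon)$ | $e^{\Theta(d)}$ |

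Table 1: Sample complexity on a ball.

The effect is present at finite depth, but only beyond a threshold.

**Proposition 1.** *Let $\mathcal D$ be as in Corollary 1, with $R\ge1$ and $\varepsilon\le1/25$. Consider all networks (1) with $L$ layers, $h=1/L$, $a_l=I$, 1-Lipschitz $v_l$ and $|f|\le1$. Their sample complexity is at most $4\varepsilon^{-2}e^{4R^3/\varepsilon}$ if $L\ge4R/\varepsilon$. It is at least $2^{d-1}$ if $L\le R/(50\varepsilon)$.*

Both statements are proved in Appendix E. For a frozen isotropic equation there is an inequality with no loss at all.

**Theorem 4.** *Let $a=I$ and let $T>0$ be arbitrary. Let $v$ be Lipschitz in $x$ with any constant, and suppose that $\langle v(x,s)-v(y,s),x-y\rangle\le\gamma|x-y|^2$ for some $\gamma\in\mathbb R$. Put $\eta^2=2\int_0^Te^{-2\gamma s}ds$. Given $x_1,\dots,x_n$, let $p_i$ be the density of $X_T^{x_i}$ and let $\varphi_i$ be the density of $\mathcal N(x_i,\eta^2I)$. For all weights $\pi_i>0$ and $1<q\le\infty$,*

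$$\int\big\|(\pi_ip_i(y))_{i\le n}\big\|_q\,dy\ \le\ \int\big\|(\pi_i\varphi_i(y))_{i\le n}\big\|_q\,dy. \tag{6}$$

*Equality holds for $v(x)=\gamma x$.*

The proof is in Appendix D. Three cases are of interest.

- For $q=2$ and $\pi_i=1$, the left side times $\sqrt{2/\pi}/n$ is the Gaussian complexity of the frozen class. So the linear velocity maximizes it on every training set.
- For $q=\infty$ and a prior $(\pi_i)$, the left side is the best probability of identifying the input from the final features.
- Let $X_0$ take the value $x_i$ with probability $\mu_i$. Setting $\pi_i=\mu_i^{1/q}$ and differentiating at $q=1$ gives $I(X_0;X_T)\le I(X_0;X_0+\eta Z)$. For such inputs this sharpens the bound $\operatorname{tr}\operatorname{Cov}(X_0)/\eta^2$ that Liang et al. (2024) prove for log-concave Langevin dynamics.

For a single contraction followed by noise, comparisons of this kind are due to Mourtada (2023) and Aishwarya & Li (2024). Theorem 4 allows the nonlinearity and the noise to act together at all times.

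## 3 ALGORITHMS

Training $(f,v,a)$ is a nonconvex problem. Theorem 1 lets a convex method compete with its global optimum.

Suppose that $|x|\le R$ on $\mathcal D$, where $R\ge1$, and that $\varepsilon\le1$. For $k\in\{3,4\}$ put

$$t=\Big(\frac{\varepsilon}{100R}\Big)^{k-2},\qquad K(x,y)=e^{\langle x,y\rangle/t},\qquad \rho=e^{R^2/(2t)}.$$

Let $\mathrm{loss}(\hat y,y)$ be convex and 1-Lipschitz in $\hat y$. Given independent examples $(x_i,y_i)$, start from $w_1=0$ and update

$$w_{i+1}=w_i-\frac1{\rho\sqrt n}\,\partial_{\hat y}\mathrm{loss}(w_i(x_i),y_i)\,K(x_i,\cdot).$$

The final classifier is the average of $w_1,\dots,w_n$.

**Corollary 2.** *Take $n=\lceil4\rho^2/\varepsilon^2\rceil\le C\varepsilon^{-2}e^{CQ_k(R)}$. For every data distribution, the expected risk of this classifier exceeds the best risk in $\mathcal G_k$ by at most $\varepsilon$. Training takes $O(n^2d)$ operations.*

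*Proof.* Let $\Lambda_x=\exp(\langle x,Z\rangle/\sqrt t-|x|^2/2t)$. Then

$$\mathbb E g(x+\sqrt tZ)=\mathbb E[g(\sqrt tZ)\Lambda_x],\qquad \mathbb E[\Lambda_x\Lambda_y]=K(x,y). \tag{7}$$

So a smoothed function with $|g|\le1$ lies in the unit ball of the reproducing kernel Hilbert space of $K$. By Theorem 1, each $u\in\mathcal G_k$ is within $\varepsilon/2$ of that ball, uniformly on $\mathcal D$. The updates are stochastic gradient descent with subgradients of norm at most $\rho$. Their expected excess risk over the unit ball is at most $\rho/\sqrt n$ (Shalev-Shwartz & Ben-David, 2014, Theorem 14.8). ∎

The lower bounds apply to every learning algorithm. Put uniform random labels $\pm1$ on $n$ shattered points, sample the points uniformly, and use the hinge loss. Averaged over the labels, the best network has risk at most $1-\varepsilon$. A learner given $m$ examples has risk at least $1-m/n$. Excess risk $\varepsilon/2$ therefore requires $m\ge\varepsilon n/2$.

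## 4 CONCLUDING REMARKS

Diffusion makes the whole class of Lipschitz convection diffusion networks learnable on a bounded domain, with a sample size independent of the dimension. The dependence on the radius is exponential, with power two, three or four according to what is trained.

These are worst-case results for unrestricted layers, and particular architectures may need far fewer samples. The constants in (5) are not optimized. The Lipschitz bounds on the diffusion use the Frobenius norm, so a scalar coefficient $a(x)I$ is charged $\sqrt d$ times its Lipschitz constant. Two questions remain: 1) the sharp constant in the cubic law, and 2) degenerate diffusion, such as dropout with no additive noise.

## REFERENCES

G. Aishwarya and D. Li. The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664, 2024.

Anonymous. A framework of deep neural networks via the solution operator of partial differential equations. Manuscript.

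M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 130, 2006.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

K. D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.*, 125, 1994.

A. Fathollah Pour and H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. arXiv:2206.07199, 2022.

V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inform. Theory*, 66, 2020.

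J.-P. Kahane. Une inégalité du type de Slepian et Gordon sur les processus gaussiens. *Israel J. Math.*, 55, 1986.

J. Liang, S. Mitra, and A. Wibisono. On independent samples along the Langevin diffusion and the unadjusted Langevin algorithm. arXiv:2402.17067v1, 2024.

P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. *NeurIPS*, 2023.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

E. Priola and F.-Y. Wang. Gradient estimates for diffusion semigroups with singular coefficients. *J. Funct. Anal.*, 236, 2006.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

T. Wang, C. Bao, and Z. Shi. Convection-diffusion equation: a theoretically certified framework for neural networks. arXiv:2403.15726, 2024.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1999.

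# APPENDIX

## A PROOF OF THEOREM 1

**Step 1. Reductions.** Let $A,A'$ be symmetric matrices and let $\psi$ be $L$-Lipschitz on the union of their spectra. Then

$$\|\psi(A)-\psi(A')\|_F\le L\|A-A'\|_F.$$

Indeed, between orthonormal eigenbases $(e_i)$ and $(e'_j)$ the two differences have entries $(\psi(\lambda_i)-\psi(\lambda_j'))\langle e_i,e_j'\rangle$ and $(\lambda_i-\lambda_j')\langle e_i,e_j'\rangle$.

Taking $\psi(z)=\sqrt z$ on $[1,\infty)$ gives $\mathcal G_3\subset\mathcal G_4$. Applying $\psi(z)=\sqrt{2z^2-1}$ to $a^{1/2}$ shows that $b=(2a-I)^{1/2}$ is 2-Lipschitz. With independent Brownian motions $B$ and $W$, the equation

$$dX_s=v(X_s,s)\,ds+dB_s+b(X_s,s)\,dW_s \tag{8}$$

has the same generator as (2), and hence the same law. We use (8) in this appendix.

Let $\delta=x-x_0$. Let $X'$ start at $x_0$ and solve (8) with the additional drift $\delta/t$ on $[0,t]$. We will prove

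$$|\mathbb Ef(X_T^x)-\mathbb Ef(X_T')|\le50|\delta|\,t^{1/(k-2)}. \tag{9}$$

It suffices to prove (9) when $f$ and the coefficients are smooth and bounded, with bounded derivatives of all orders. To see this, compose $v$ and $a$ (or $a^{1/2}$, if $k=4$) with the projection onto a large ball, and mollify in space and time. This preserves the assumptions. The approximations converge in $L^2([0,T])$ at each point of space, with common Lipschitz and linear growth bounds. By Grönwall's inequality the corresponding solutions converge in $L^2$. So (9) passes to the limit for smooth $f$. It then holds for Borel $f$, since smooth test functions determine the total variation distance.

Steps 2 to 4 assume this smoothness. Write

$$P_{r,s}h(x)=\mathbb E[h(X_s)\mid X_r=x],\qquad \mathcal L=\partial_r+v\cdot\nabla+a:\nabla^2,$$

where the colon is the Frobenius inner product.

**Step 2. The gradient.** We use Bernstein's method. Let $w(r,\cdot)=P_{r,s}h$, so that $\mathcal Lw=0$. Differentiation gives

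$$\mathcal L\,\partial_iw=-H_i,\qquad H_i=\partial_iv\cdot\nabla w+\partial_ia:\nabla^2w. \tag{10}$$

Put $m=\|a^{1/2}\nabla^2w\|_F$. For any vector $e$,

$$|\partial_ea:\nabla^2w|=2\,|\partial_e(a^{1/2}):(a^{1/2}\nabla^2w)|\le2|e|m.$$

Taking $e=\nabla w$ yields

$$\mathcal L|\nabla w|^2=2m^2-2\nabla w\cdot H\ge2m^2-2|\nabla w|^2-4m|\nabla w|\ge-4|\nabla w|^2.$$

Ellipticity gives $\mathcal L(w^2)\ge2|\nabla w|^2$. The function $\chi(r)=(1-e^{-4(s-r)})/2$ satisfies $\chi'=4\chi-2$ and $\chi(s)=0$. Hence $\mathcal L(w^2+\chi|\nabla w|^2)\ge0$, and Itô's formula gives $\chi|\nabla w|^2\le P_{r,s}(h^2)$. Since $\chi(r)\ge\frac49\min\{s-r,1\}$,

$$|\nabla P_{r,s}h|^2\le\frac{9}{4\min\{s-r,1\}}\,P_{r,s}(h^2). \tag{11}$$

The right side is additive over the components of a vector field $F$. For $s-r\le1$, summing gives

$$\|\nabla P_{r,s}F\|_F\le\frac{3}{2\sqrt{s-r}}\,\sup|F|. \tag{12}$$

This is why no factor of $d$ appears below.

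**Step 3. The Hessian for $k=3$.** Let $U(r,\cdot)=P_{r,T}f$ and $M(r)=\sup_x\|\nabla^2U(r,x)\|_F$. By (11), $|\nabla U(r,\cdot)|\le3$ for $r\le3/4$. Apply (10) to $U$. [Lipschitz Convection] and [Lipschitz Diffusion] give

$$|H(r,\cdot)|=\sup_{|e|=1}\big(\partial_ev\cdot\nabla U+\partial_ea:\nabla^2U\big)\le3+M(r).$$

For $r<s\le3/4$, Duhamel's formula reads

$$\nabla U(r,\cdot)=P_{r,s}\nabla U(s,\cdot)+\int_r^sP_{r,q}H(q,\cdot)\,dq.$$

Differentiate it and apply (12):

$$M(r)\le\frac{9}{2\sqrt{s-r}}+\frac32\int_r^s\frac{3+M(q)}{\sqrt{q-r}}\,dq.$$

Fix $r_0\le1/2$ and put $s=r_0+1/100$. Let $A=\sup_{r_0\le r<s}\sqrt{s-r}\,M(r)$, which is finite by smoothness. Since $\int_r^s((s-q)(q-r))^{-1/2}dq=\pi$, we obtain

$$A\le\frac92+\frac9{100}+\frac{3\pi}{20}A.$$

Thus $A\le9$, and

$$M(r_0)\le90\qquad\text{for }0\le r_0\le1/2. \tag{13}$$

**Step 4. Proof of (9).** On $[0,t]$ define $Y_s=X_s'+(1-s/t)\delta$. Then $Y_0=x$, $Y_t=X_t'$, and

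$$dY_s=v(X_s',s)\,ds+dB_s+b(X_s',s)\,dW_s.$$

By the Markov property, $\mathbb Ef(X_T')=\mathbb EU(t,Y_t)$.

For $k=3$, Itô's formula and $\mathcal LU=0$ give

$$\mathbb EU(t,Y_t)-U(0,x)=\mathbb E\int_0^t\Big[(v(X')-v(Y))\cdot\nabla U(s,Y)+(a(X')-a(Y)):\nabla^2U(s,Y)\Big]ds.$$

The distance $|X_s'-Y_s|=(1-s/t)|\delta|$ is deterministic. By (13), the right side has absolute value at most $93|\delta|t/2$.

For $k=4$, let $D_s=X_s^x-Y_s$. Then $D_0=0$ and $|X_s^x-X_s'|\le|D_s|+|\delta|$. Therefore

$$\frac d{ds}\mathbb E|D|^2\le\mathbb E\big[2|D|(|D|+|\delta|)+4(|D|+|\delta|)^2\big]\le11\,\mathbb E|D|^2+9|\delta|^2.$$

For $t\le1/2$ this gives $\mathbb E|D_t|^2\le\frac9{11}(e^{11t}-1)|\delta|^2\le400\,t|\delta|^2$. By (11), $U(t,\cdot)$ is $3/\sqrt2$-Lipschitz. Hence

$$|\mathbb EU(t,X_t^x)-\mathbb EU(t,Y_t)|\le43|\delta|\sqrt t.$$

This proves (9) in both cases.

**Step 5. Identification of the smoothing.** Return to the original coefficients. Define

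$$g(y)=\mathbb E\big[f(X_T^{x_0})\mid x_0+B_t=y\big].$$

This function is bounded by one and does not depend on $x$. The additional drift of $X'$ is a deterministic shift of $B$, whose Cameron–Martin density depends only on $B_t$. Consequently

$$\mathbb Ef(X_T')=\mathbb E\Big[f(X_T^{x_0})\,e^{\langle\delta,B_t\rangle/t-|\delta|^2/2t}\Big]=\mathbb E\Big[g(x_0+B_t)\,e^{\langle\delta,B_t\rangle/t-|\delta|^2/2t}\Big]=\mathbb Eg(x+B_t).$$

Together with (9), this proves (4). ∎

Trading a change of starting point for a shift of the noise is a classical device (Elworthy & Li, 1994; Arnaudon et al., 2006; Feldman et al., 2018). There the shift depends on the coefficients. Here we accept an error in exchange for a shift that does not.

## B PROOF OF THEOREM 2

For smooth data, the two bounds are (11) and (13) at time zero. The Lipschitz bound extends to general coefficients and Borel $f$ as in Step 1 above.

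For the Hessian, choose a countable dense set of starting points and a mixture of the corresponding laws of $X_T$, with positive weights. Approximate $f$ in $L^1$ of this mixture by smooth functions bounded by one, and then approximate the coefficients. The resulting predictions are $3/2$-Lipschitz and converge on the dense set, so they converge locally uniformly. The bound on the distributional Hessian passes to the limit.

Finally, if $f$ takes values in a simplex, each difference of two components is bounded by one. So each difference of two components of $u$ is $3/2$-Lipschitz, which gives the radius. ∎

## C PROOF OF THEOREM 3

**Part (a).** Cover $\mathcal D$ by $N=N(\ell)$ balls of radius $\ell$, and assign each sample point to one ball that contains it. Let $S_j$ be the set of indices assigned to ball $j$. Apply (7) with the origin at the center of that ball. By Cauchy–Schwarz,

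$$\mathbb E_\xi\sup_{|g|\le1}\sum_{i\in S_j}\xi_i\,\mathbb Eg(x_i+\sqrt tZ)\le\mathbb E\Big(\sum_{i\in S_j}\Lambda_{x_i}^2\Big)^{1/2}\le\sqrt{|S_j|}\;e^{\ell^2/2t}. \tag{14}$$

For $k=3,4$, apply Theorem 1 at each center and use $\sum_j\sqrt{|S_j|}\le\sqrt{Nn}$. This gives

$$R_S(\mathcal G_k)\le50\,\ell\,t^{1/(k-2)}+\sqrt{Ne^{\ell^2/t}/n}.$$

Choose $t=\min\{1/2,(\varepsilon/100\ell)^{k-2}\}$. The first term is then at most $\varepsilon/2$. If $t=1/2$, then $\ell\le\varepsilon/50$, so in either case $\ell^2/t\le1+10^4Q_k(\ell)$. Thus $R_S\ge\varepsilon$ forces

$$n\le11\,\varepsilon^{-2}Ne^{10^4Q_k(\ell)}.$$

For $k=2$, use Theorem 4 with $\gamma=1$, for which $\eta^2\ge1/2$:

$$nR_S(\mathcal G_2(v))=\mathbb E\int\Big|\sum_i\xi_ip_i\Big|\le\int\Big(\sum_ip_i^2\Big)^{1/2}\le\sum_j\int\Big(\sum_{i\in S_j}\varphi_i^2\Big)^{1/2}.$$

Each summand is the middle term of (14) with $t=\eta^2$. Hence $R_S\le\sqrt{Ne^{2\ell^2}/n}$.

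**Part (b).** Write points of $\mathbb R^d$ as $(y,z)\in\mathbb R\times\mathbb R^{d-1}$, and the given points as $(0,z_i)$. Let $e_{ij}=(z_j-z_i)/|z_j-z_i|$, and define the cells

$$C_i=\{z:\langle z-z_i,e_{ij}\rangle\le\ell/4\ \text{ for all }j\ne i\}.$$

If $z\in C_i$ and $z'\in C_j$ with $i\ne j$, then $\langle z'-z,e_{ij}\rangle\ge\ell/2$. So distinct cells are at least $\ell/2$ apart.

Let $\zeta_s=z_i+\sqrt2B_s$ in $\mathbb R^{d-1}$. The probability that $\zeta$ leaves $C_i$ by time $t$ is at most $ne^{-\ell^2/(64t)}$, by a union bound. It is also at most $32td/\ell^2$, by Doob's inequality, since $C_i$ contains the ball of radius $\ell/4$ about $z_i$. The path therefore stays in $C_i$ with probability at least $3/4$ whenever

$$\ell^2/t\ge128\min\{\log4n,\ d\}. \tag{15}$$

We take $C=320000$ in the hypothesis and fix signs $\xi_i$.

*The case $k=2$.* For $v(x)=x$, the last $d-1$ coordinates of $e^{-T}X_T$ have the law of $\zeta_t$ with $t=(1-e^{-2T})/2$. Condition (15) holds. Let $f(y,z)=\xi_i$ when $e^{-T}z\in C_i$, and let $f=0$ elsewhere. Then $\xi_iu(0,z_i)\ge1/2$.

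*Preparation for $k=3,4$.* Put

$$\theta=25\varepsilon\le1,\qquad t=(50\varepsilon/\ell)^{k-2}.$$

Then $\ell^2/t=Q_k(\ell)/50^{k-2}$, so (15) holds. Also $t\le1$, since otherwise $\ell<2$, which contradicts (15). Define

$$G(z)=\min\Big\{\ell/2,\ \operatorname{dist}\Big(z,\bigcup_{\xi_j=-1}C_j\Big)\Big\}.$$

This function is 1-Lipschitz. It equals $0$ on the negative cells and $\ell/2$ on the positive cells.

On $(t,T]$ we use $a=I$ and $v(y,z)=(y,0)$. Let $Y$ denote the first coordinate of $X$. Then $e^{-(T-t)}Y_T$ is $Y_t$ plus an independent centered Gaussian of variance $V=1-e^{-2(T-t)}\le1$. It remains to choose $f$ and the coefficients on $[0,t]$.

*The case $k=3$.* Take $a=I$, $v(y,z)=(G(z),0)$ and $f(y,z)=\sin(e^{-(T-t)}y)$. Conditioning on $\zeta$ gives $u(0,z_i)=\mathbb EJ$, where

$$J=e^{-t-V/2}\sin\int_0^tG(\zeta_s)\,ds.$$

The integral lies in $[0,\theta]$. So $J$ ranges over an interval of length at least $e^{-3/2}\sin\theta\ge4\varepsilon$.

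*The case $k=4$.* Take $v=0$, $f(y,z)=-\cos(e^{-(T-t)}y)$ and

$$a^{1/2}=\operatorname{diag}\big(t^{-1/2}+G(z),1,\dots,1\big).$$

This satisfies [Ellipticity] and [Lipschitz Noise]. Given $\zeta$, the variable $Y_t$ is a centered Gaussian. Hence $u(0,z_i)=\mathbb EJ$, where

$$J=-e^{-V/2}\exp\Big(-\int_0^t\big(t^{-1/2}+G(\zeta_s)\big)^2ds\Big).$$

The integral lies in $[1,(1+\theta)^2]$. So $J$ ranges over an interval of length at least $e^{-3/2}(1-e^{-2\theta})\ge4\varepsilon$.

*Conclusion for $k=3,4$.* The interval depends neither on $i$ nor on the signs. With probability at least $3/4$, the variable $J$ equals its upper endpoint if $\xi_i=1$ and its lower endpoint if $\xi_i=-1$. If $m$ is the midpoint, then $\xi_i(\mathbb EJ-m)\ge\varepsilon$, as required.

**Part (c).** Let $H$ be the infimum in (5). The upper bound follows from (a).

For the lower bound we balance the two terms, as in Yang & Barron (1999). Put

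$$\ell_*=\inf\{\ell>0:\log N(\ell)\le Q_k(\ell)\}.$$

Then $H\le2Q_k(\ell_*)$. If $\ell_*>0$, the radius $\ell=\ell_*/2$ satisfies

$$\log N(\ell)>Q_k(\ell)\ge H/32.$$

A maximal $\ell$-separated subset of $\mathcal D$ has at least $N(\ell)$ points. By (b), any $\lfloor e^{Q_k(\ell)/C}/4\rfloor$ of them are shattered. Hence $\log n_k\ge cH-C$, which is also true when $\ell_*=0$.

The constants $\pm1$ belong to every class, so Khintchine's inequality gives $R_S\ge1/\sqrt{2n}$. Thus $\log n_k\ge\log(1/\varepsilon)\ge3$. The two lower bounds together give (5). ∎

## D PROOF OF THEOREM 4

We extend coupling by change of measure (Arnaudon et al., 2006) from two trajectories to $n$. We then compare likelihood ratios by an interpolation of the type used by Kahane (1986).

**Step 1. Merging the trajectories.** Let

$$A(s)=\int_s^Te^{-2\gamma r}dr,\qquad \lambda=-A'/A.$$

Using one Brownian motion, solve on $[0,T)$

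$$dY^i=v(Y^i,s)\,ds+\sqrt2\,(dB-h^i\,ds),\qquad h^i=\frac{\lambda}{\sqrt2}(Y^i-Y^1),\qquad Y^i_0=x_i.$$

Both the noise and $Y^1$ cancel in the equation for $Y^i-Y^j$. The one-sided bound on $v$ gives

$$|Y^i_s-Y^j_s|\le e^{\gamma s}\frac{A(s)}{A(0)}|x_i-x_j|.$$

So all trajectories end at $Y_T^1$, and

$$|h^i_s-h^j_s|\le\kappa(s)|x_i-x_j|,\qquad \kappa(s)=\frac{e^{-\gamma s}}{\sqrt2A(0)},\qquad \int_0^T\kappa^2=\eta^{-2}. \tag{16}$$

Since $h^1=0$, every $h^i$ is bounded. Let

$$L_s^i=\exp\Big(\int_0^sh^i\cdot dB-\frac12\int_0^s|h^i|^2dr\Big).$$

By Girsanov's theorem, $Y^i$ has the law of $X^{x_i}$ under the density $L_T^i$. Thus $(p_i/p_1)(Y_T^1)=\mathbb E[L_T^i\mid Y_T^1]$.

Let $q<\infty$ and $\Phi(z)=\|z\|_q$. By Jensen's inequality, the left side of (6) is at most $\mathbb E\,\Phi((\pi_iL_T^i)_i)$.

**Step 2. Interpolation.** Let $\omega(s)^2=\int_s^T\kappa^2$. For $z$ in the open positive orthant define

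$$V(s,z)=\mathbb E\,\Phi\Big(\big(z_i\,e^{\omega(s)\langle x_i,Z\rangle-\omega(s)^2|x_i|^2/2}\big)_i\Big).$$

Then $V(T,\cdot)=\Phi$, and $V(0,\pi)$ is the right side of (6). The quantities $|z_i\partial_i\Phi|$ and $|z_iz_j\partial_{ij}\Phi|$ are bounded by a constant times $\Phi$. This permits differentiation under the expectation, and it makes the stochastic integrals below martingales. The function $V$ satisfies

$$\partial_sV+\frac{\kappa^2}2\sum_{i,j}\langle x_i,x_j\rangle\,z_iz_j\,\partial_{ij}V=0.$$

For $i\ne j$ we have $\partial_{ij}\Phi=(1-q)(z_iz_j)^{q-1}\Phi^{1-2q}\le0$, and therefore $\partial_{ij}V\le0$. Since $V$ is homogeneous of degree one, $\sum_jz_j\partial_{ij}V=0$.

Apply Itô's formula along $z_i=\pi_iL_s^i$. The drift of $V(s,z)$ is

$$\frac12\sum_{i,j}z_iz_j\,\partial_{ij}V\,\big(\langle h^i,h^j\rangle-\kappa^2\langle x_i,x_j\rangle\big)=\frac14\sum_{i\ne j}z_iz_j\,\partial_{ij}V\,\big(\kappa^2|x_i-x_j|^2-|h^i-h^j|^2\big).$$

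By (16) it is nonpositive. Hence $\mathbb E\,\Phi((\pi_iL_T^i)_i)\le V(0,\pi)$, which proves (6) for finite $q$. Dominated convergence gives the case $q=\infty$.

For $v(x)=\gamma x$, the variable $e^{-\gamma T}X_T^{x_i}$ has density $\varphi_i$. A change of variables gives equality. ∎

## E PROOFS OF COROLLARY 1 AND PROPOSITION 1

**Proof of Corollary 1.** Let $m=d-1$ and $Q=Q_k(R)$. Comparing volumes gives $N(\ell)\ge(R/\ell)^m$ for all $\ell$, and $N(\ell)\le(3R/\ell)^m$ for $\ell\le R$.

For the upper bounds, apply Theorem 3(a). Take $\ell=R$ if $Q<d$, so that $N(\ell)=1$. Otherwise choose $\ell$ with $Q_k(\ell)=d$.

For the first lower bound, let $\ell\le R$ and $r=Q_k(\ell)$. Then

$$\log N(\ell)+r\ge\frac m4\Big(\log\frac Qr+\frac rm\Big)\ge\frac m4\log\Big(1+\frac Qm\Big).$$

For $\ell>R$ the same lower bound follows from $Q_k(\ell)\ge Q$. Now use (5).

For the second lower bound, choose $\ell$ with $Q_k(\ell)=Cd$ and apply Theorem 3(b) to a maximal $\ell$-separated set. ∎

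**Proof of Proposition 1.** Suppose first that $L\ge4R/\varepsilon$. Choose an integer $m\ge1$ with $t=mh\in[\varepsilon/8R,\ \varepsilon/4R]$, and let $m'=L-m$.

We claim that the last $m'$ layers turn $f$ into a $3/2$-Lipschitz function. Given their trajectory $(X_l)$ from $x$, the process $X_l+(1-l/m')(y-x)$ starts at $y$ and has the same endpoint. The mean of each of its steps differs from that of the network by at most $(h+1/m')|x-y|$. Its relative entropy with respect to the network started at $y$ is therefore at most

$$\frac{(1+m'h)^2}{4m'h}|x-y|^2\le\frac98|x-y|^2,$$

because $1/2\le m'h\le1$. Pinsker's inequality proves the claim.

Now let $X'$ start at $0$ and receive the additional increment $x/m$ in each of the first $m$ layers. Set $D_l=X_l^x-X_l'-(1-l/m)x$. Then $D_0=0$ and

$$|D_{l+1}|\le(1+h)|D_l|+h|x|.$$

Thus $|X^x_m-X'_m|\le(e^t-1)R$, and the two predictions differ by at most $2tR\le\varepsilon/2$. As in Step 5 of Appendix A, the prediction of $X'$ equals $\mathbb Eg(x+\sqrt{2t}Z)$ for some $|g|\le1$ independent of $x$. By (14),

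$$R_S\le\varepsilon/2+\sqrt{e^{R^2/2t}/n},$$

which gives the upper bound.

Suppose next that $L\le R/(50\varepsilon)$. Choose $2^{d-1}$ points $(0,z_i)\in\mathcal D$ at mutual distances at least $R/2$, and fix their signs. Let $G(z)$ be the distance from $z$ to the negative points, truncated at $25\varepsilon L\le R/2$. Take $v_0(y,z)=(G(z),0)$, all other $v_l=0$, and $f(y,z)=\sin y$. The prediction is $0$ at the negative points and $e^{-1}\sin(25\varepsilon)\ge2\varepsilon$ at the positive points. The set is therefore $\varepsilon$-shattered. ∎
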